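# A Depth Hierarchy for Residual and Fully Connected Networks with Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the kernel regime, fully connected and residual ReLU networks of all depths share one function space. We show that weight decay gives a different space at every depth. For every $L\ge1$ and every input dimension $d\ge2$, networks with $L+1$ hidden layers, unlimited width and bounded weight decay represent strictly more functions than such networks with $L$ hidden layers. One explicit map witnesses all of these separations. It is a one-hidden-layer map of the plane with finite norm, whose $(L+1)$-st iterate has infinite norm at depth $L$. This holds even if the shallower network has arbitrary skip connections, has free biases, and is charged only for its path norm. For a family of planar classification problems we also determine the trade-off between depth and norm: the least norm grows exponentially with the number of missing layers. The proofs rest on a bound for the number of points of a curved grid that one neuron can cross.

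## 1 Introduction

Residual networks (He et al., 2016) made it practical to train models with hundreds of layers. A basic task for theory is to say what the added layers contribute. These models are heavily over-parameterized, so a natural form of the question leaves the width unlimited and asks which functions can be represented with a bounded norm.

For the neural tangent kernel (NTK) of Jacot et al. (2018), the answer does not depend on depth. Belfer et al. (2021) proved that the NTK of a residual network with at least two blocks has the same reproducing kernel Hilbert space (RKHS) on the sphere as the fully connected NTK and the Laplace kernel. They also showed that when the residual branches are scaled by the inverse of the depth, the kernel converges to that of a network with one hidden layer. They concluded that kernels explain the success of deep networks only in part.

This paper studies the same question when all layers are free to adapt and the norm is *weight decay*, the sum of the squared weights. One and two hidden layers are known to give different spaces (Ongie et al., 2020). To our knowledge it was open whether any further layer enlarges the space. We prove that every layer does. Specifically:

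1. **A strict hierarchy.** In every dimension $d\ge2$, the weight decay spaces of both fully connected and residual networks increase strictly with depth. For $d=1$ they all coincide.
2. **An explicit witness.** The separating functions are the iterates of a single residual block with a two-dimensional stream. The lower bound holds for the path norm of any architecture, so no arrangement of skip connections makes up for one missing layer.
3. **A depth–norm trade-off.** We give finite classification problems for which each missing layer multiplies the least norm by a polynomial in the width of the target, with upper and lower bounds. In particular, some networks of constant width and depth $L+1$, with all layers of Frobenius norm at most one, need path norm $2^L$ at depth $L/2$.
4. **Infinite depth.** With the inverse-depth scaling, limits of residual networks with bounded blocks include functions that have infinite norm at every finite depth.

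## 2 Previous work

The equality of the RKHSs of deep ReLU kernels and the Laplace kernel is due to Geifman et al. (2020), Bietti and Bach (2020), and Chen and Xu (2020). Belfer et al. (2021) extended it to residual networks, using the kernel derived by Huang et al. (2020).

Classical depth separations bound the *width* of the shallower network (Eldan and Shamir, 2016; Telgarsky, 2016). Safran (2026) recently obtained exponential width separations between all adjacent depths. These results do not separate norm-bounded spaces on a fixed domain. Indeed, Nakhleh and Nowak (2026) showed that in one dimension, once the path norm is controlled, depth only rescales the shallow class by a constant. The advantage of depth for Telgarsky's sawtooth therefore disappears when cost is measured by the norm.

Several scales of deep function spaces have been proposed. E and Wojtowytsch (2020) and Nakhleh and Nowak (2026) use the path norm of Neyshabur et al. (2015). Parhi and Nowak (2022) use compositions of shallow maps, Chen (2024) uses ladders of learned RKHSs, and Ongie and Parhi (2026) use weight decay directly. Ongie et al. (2020) separated one hidden layer from two, and Parkinson et al. (2024) gave a quantitative and statistical separation for the same two depths. The recent preprint arXiv:2612.20642 also studies depth separation under norm constraints. We have not compared its statements with ours, and we claim no priority for the consequence of our theorem that concerns path norms alone.

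We use four existing ideas.

- Iterating a folding map follows Telgarsky (2016).
- ReLU networks are differences of convex functions (see Zhang et al., 2018). We handle such functions through the control functions of Hartman (1959) and Veselý and Zajíček (1989).
- Counting points on a curve by its total turning goes back to Jarník (1926).
- Avoiding collinear triples with a parabola modulo a prime is due to Erdős (see Roth, 1951).

The versions that we need are proved here.

## 3 Preliminaries

Let $\sigma(t)=\max(t,0)$ and $\Omega=[-1,1]^d$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $B(z,r)$ for a closed disc. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants. Widths are always unrestricted. Proofs omitted from the main text appear in the appendix.

### 3.1 Weight decay for fully connected networks

A fully connected network with $L$ hidden layers is
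$$f(x)=v^Tx_L,\qquad x_\ell=\sigma(W_\ell x_{\ell-1}+b_\ell),\qquad x_0=x .$$
Its *weight decay* is the sum of the squares of all its parameters. Its *Frobenius product* is $\|v\|\prod_\ell\|W_\ell\|$. We denote by $\mathcal W_L$ the set of uniform limits on $\Omega$ of sequences of such networks with bounded weight decay. Since $f=\sigma(f)-\sigma(-f)$, we have $\mathcal W_L\subseteq\mathcal W_{L+1}$.

### 3.2 Weight decay for residual networks

A residual network with $L$ blocks and branch scale $\alpha>0$ is
$$f(x)=v^Tx_L,\qquad x_\ell=x_{\ell-1}+\alpha V_\ell\,\sigma(W_\ell x_{\ell-1}+b_\ell),\qquad x_0=Ax .$$
We define $\mathcal R_L$ in the same way as $\mathcal W_L$. It does not depend on the fixed value of $\alpha$, and $\mathcal R_L\subseteq\mathcal R_{L+1}$.

### 3.3 Path norm and shallow maps

Our lower bounds apply to a larger class. A *network of depth at most $L$* is a finite directed acyclic graph of ReLU units in which every path contains at most $L$ units. Each unit applies $\sigma$ to an affine combination of the input coordinates and earlier units. The output is an affine combination of the input coordinates and all units.

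The *path norm* $\operatorname{path}(f)$ is the sum, over all paths from an input coordinate to the output, of the absolute product of the weights on the path. Biases are not counted. Let $\mathcal P_L$ be the linear space of uniform limits on $\Omega$ of networks of depth at most $L$ with bounded path norm. The path norm bounds the Lipschitz constant, so $L^p(\Omega)$ limits give the same space.

The networks of Sections 3.1 and 3.2 have path norms at most
$$\sqrt d\,\|v\|\prod_\ell\|W_\ell\|\qquad\text{and}\qquad \sqrt d\,\|v\|\,\|A\|\prod_\ell\big(1+\alpha\|V_\ell\|\|W_\ell\|\big),$$
respectively. Hence $\mathcal W_L\cup\mathcal R_L\subseteq\mathcal P_L$. This remains true if biases are left out of the weight decay.

Our constructions lie in a smaller class. A *shallow map* is a finite or countable sum $H(x)=\sum_j c_j\,\sigma(w_j^Tx+b_j)$ with vector coefficients $c_j$. Its *cost* is $\sum_j\|c_j\|\,\|(w_j,b_j)\|$.

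**Lemma 3.1.** *A scalar-valued composition of $L$ shallow maps of finite cost belongs to $\mathcal W_L\cap\mathcal R_L$. If the maps are finite sums, the composition is a fully connected network with $L$ hidden layers whose Frobenius product is at most the product of the costs.*

## 4 Depth analysis of norm-bounded networks

Throughout this section $d=2$.

### 4.1 Separation of consecutive depths

Our main theorem is the following.

**Theorem 4.1.** *There is a bounded shallow map $\Theta:\mathbb R^2\to\mathbb R^2$ of finite cost such that, for every $L\ge1$, the first coordinate of the iterate $\Theta^{L+1}$ does not belong to $\mathcal P_L$.*

It is assembled from the finite networks of the next theorem.

**Theorem 4.2.** *Let $R$ be a prime larger than an absolute constant, let $\Lambda=R^{24}$, and let $L\ge1$. There are a function $F$ and a finitely supported distribution $\mu$ on $\Omega$, under which $F$ equals $0$ or $1$ with equal probability, with the following properties.*

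1. *$F$ is a fully connected network with $L+1$ hidden layers, width $O(R^{14})$, and Frobenius product at most $C^L\Lambda^L$.*
2. *For $1\le k\le L$, every network $f$ of depth at most $k$ with $\mathbb E_\mu|f-F|\le\frac14$ satisfies*
$$\operatorname{path}(f)\ \ge\ C^{-L}\Lambda^L\,R^{\,L+1-k}.$$
3. *For $1\le k\le L$, this accuracy is attained by a fully connected network with $k$ hidden layers and Frobenius product at most $C^L\Lambda^LR^{\,C(L+1-k)}$.*

For fixed $L$ and $R\to\infty$, a single missing layer costs an unbounded factor. For fixed $R$ and $L\to\infty$ we obtain an analogue of Telgarsky's theorem for norms.

**Corollary 4.3.** *Let $0<\gamma<1$. For every $L\ge1/\gamma$ there is a fully connected network with $L+1$ hidden layers, width depending only on $\gamma$, and all of $v,W_\ell,b_\ell$ of norm at most one, such that every network of depth at most $\gamma L$ computing the same function on $\Omega$ has path norm at least $2^L$.*

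The proof places a small copy of a curved grid around each point of that grid, and repeats this $L$ times. The function $F$ has a kink at every point of the last generation. A neuron creates kinks along the zero set of its pre-activation. To cross many points of one copy of the grid, this zero set must bend inside the copy, which requires kinks of an earlier layer there. Each generation therefore uses up one layer.

### 4.2 The curved grid

Set
$$n=R^6,\qquad \delta=\frac1{100n},\qquad \eta=\frac{\delta}{4R^2},\qquad \omega=n^{-3},\qquad\text{so that }\Lambda=\frac n\omega .$$
For $0\le i,j<n$, let $q_i\in\{0,\dots,R-1\}$ be the residue of $i^2$ modulo $R$, and put
$$a_i=\delta i+\eta q_i,\qquad b_j=\delta j .$$
These numbers are multiples of $\eta$ in $[0,\frac1{100}]$. Define
$$\kappa(t)=\max_{s\in\eta\mathbb Z,\ |s|\le1/4}\big((1+2s)t-s^2\big),\qquad \Phi(a,b)=\big(a+b,\ \kappa(a-b)\big).$$
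The function $\kappa$ is convex and piecewise linear, with slopes in $[\frac12,\frac32]$. Within distance $\eta/2$ of each $s$ in the maximum, it equals the tangent to $t+t^2$ at $s$. The *curved grid* is the set of $n^2$ points
$$P=\{\Phi(a_i,b_j):0\le i,j<n\}\subset B(0,0.025).$$

**Lemma 4.4.** *Distinct points of $P$ are at least $\delta/2$ apart. If $p_1,p_2,p_3\in P$ are distinct and have mutual distances at most $R\delta/2$, then the sine of the angle between $p_2-p_1$ and $p_3-p_2$ is at least $\delta/6$.*

For $p=\Phi(a_i,b_j)$ and $x\in\Omega$, define $A_p(x)=\Phi(a_i+\omega x_1,\,b_j+\omega x_2)$. Since $2\omega<\eta/2$, this map is affine on $\Omega$, and we extend it affinely to the plane. It satisfies $A_p(\Omega)\subset\Omega$ and $A_p(0)=p$. For the coordinate vectors $e_1,e_2$ we have $A_p(\pm e_1),A_p(\pm e_2)\in B(p,2\omega)$.

Next we define a common left inverse of the maps $A_p$. Let $\varphi:\mathbb R\to[-1,1]$ be the continuous sawtooth with $\varphi(a_i+\omega s)=s$ for $|s|\le1$, linear between these teeth and constant beyond them. Define $\psi$ in the same way from the $b_j$. Put
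$$S(a,b)=(\varphi(a),\psi(b)),\qquad T(u,v)=\Phi^{-1}(u,v)=\tfrac12\big(u+\kappa^{-1}(v),\ u-\kappa^{-1}(v)\big).$$
Then $S\circ T\circ A_p$ is the identity on $\Omega$ for every $p$. The target is $F=H_{L+1}\circ\dots\circ H_1$, where
$$H_1=T,\qquad H_2=\dots=H_L=T\circ S,\qquad H_{L+1}(a,b)=|\varphi(a)|+|\psi(b)| .$$
For all $p_1,\dots,p_L\in P$ and $x\in\Omega$ it follows that
$$F\big(A_{p_1}\circ\dots\circ A_{p_L}(x)\big)=|x_1|+|x_2|. \tag{1}$$

Let $\mu$ be the law of $A_{p_1}\circ\dots\circ A_{p_L}(\xi)$. Here all variables are independent, the $p_\ell$ are uniform in $P$, and $\xi$ equals $0$ with probability $\frac12$ and each of $\pm e_1,\pm e_2$ with probability $\frac18$.

**Lemma 4.5.** *Let $K_1=1$ and $K_i=\Lambda$ for $i\ge2$. Each $H_i$ has the form $g_i(a)+h_i(b)$, where $g_i$ and $h_i$ are piecewise linear with $O(R^{14})$ knots, all in $[-1,1]$. They are $O(1)$ on $[-1,1]$, and their derivatives have supremum and total variation $O(K_i)$. In particular, $H_i$ is a shallow map with $O(R^{14})$ units and cost $O(K_i)$.*

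Together with Lemma 3.1, this proves part 1 of Theorem 4.2.

### 4.3 Decay of second differences

For a function $f$ on the plane define
$$\Delta f=\tfrac14\big(f(e_1)+f(-e_1)+f(e_2)+f(-e_2)\big)-f(0),$$
$$J_\ell(f)=\Lambda^\ell\;\mathbb E\,\Delta\big(f\circ A_{p_1}\circ\dots\circ A_{p_\ell}\big),\qquad J_0=\Delta .$$
These functionals are linear, vanish on affine functions, and are nonnegative on convex functions. By (1),
$$\Lambda^{-L}J_L(f)=\mathbb E_\mu[f\mid F=1]-\mathbb E_\mu[f\mid F=0]. \tag{2}$$

We say that $m$ *controls* $w$ if $m+w$ and $m-w$ are both convex on $\mathbb R^2$. In that case $m$ is convex and $|J_\ell(w)|\le J_\ell(m)$.

We attach a control function to every network. Let $\mathcal K_0$ consist of the pairs $(w,0)$ with $w$ affine and $\|\nabla w\|_1\le1$. Let $\mathcal K_{k+1}$ consist of the pairs
$$\Big(c+\sum_j c_jg_j,\ \ \sum_j|c_j|\,(2m_j+|w_j|)\Big),$$
where the sums are finite, $c\in\mathbb R$, $\sum_j|c_j|\le1$, $(w_j,m_j)\in\mathcal K_k$, and $g_j\in\{w_j,\sigma(w_j)\}$.

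**Lemma 4.6.** *If $m$ controls $w$, then $2m+|w|$ controls $w$, $|w|$ and $\sigma(w)$. For every $(w,m)\in\mathcal K_k$, the function $m$ controls $w$ and is $2^k$-Lipschitz. Every network of depth at most $k$ and path norm at most one is the first component of a pair in $\mathcal K_k$.*

The key estimate compares two consecutive generations of the grid.

**Lemma 4.7.** *There is an absolute constant $C_1$ such that, whenever $m$ controls $w$ and $m'=2m+|w|$,*
$$J_1(m')\ \le\ C_1\Big(\Delta m+\frac{\Delta m'}{R}\Big).$$

We now deduce part 2 of Theorem 4.2. Control is preserved by composition with affine maps. Apply Lemma 4.7 to $w$ and $m$ composed with $A_{p_1}\circ\dots\circ A_{p_\ell}$, and average. This gives
$$J_{\ell+1}(m')\le C_1\big(J_\ell(m)+J_\ell(m')/R\big).$$
Let $M(k,\ell)=\sup\{J_\ell(m):(w,m)\in\mathcal K_k\}$. If $(w,m)\in\mathcal K_k$, then $(\sigma(w),m')\in\mathcal K_{k+1}$. By linearity of $J_{\ell+1}$,
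$$M(k+1,\ell+1)\le C_1\Big(M(k,\ell)+\frac{M(k+1,\ell)}R\Big),\qquad M(0,\ell)=0,\qquad M(k,0)\le2^k .$$
Induction on $\ell$ yields $M(k,\ell)\le2^k(2C_1)^\ell R^{\,k-1-\ell}$ for all $k,\ell\ge0$. Hence every network $f$ of depth at most $k\le L$ satisfies
$$|J_L(f)|\ \le\ (4C_1)^L\,R^{-(L+1-k)}\operatorname{path}(f). \tag{3}$$
If $\mathbb E_\mu|f-F|\le\frac14$, then (2) gives $J_L(f)\ge\Lambda^L/2$, and part 2 follows. Part 3, Corollary 4.3 and Theorem 4.1 are proved in Appendix D.

## 5 Comparison of weight decay and the kernel regime

Belfer et al. (2021, Theorem 5.1) found a single RKHS for deep residual and fully connected kernels. The corresponding statement for weight decay is as follows.

**Theorem 5.1.** *Let $d\ge2$. For every $L\ge1$, some function in $\mathcal W_{L+1}\cap\mathcal R_{L+1}$ lies outside $\mathcal P_L$. Consequently*
$$\mathcal W_1\subsetneq\mathcal W_2\subsetneq\mathcal W_3\subsetneq\cdots\qquad\text{and}\qquad\mathcal R_1\subsetneq\mathcal R_2\subsetneq\mathcal R_3\subsetneq\cdots .$$
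*The same holds for bias-free networks on the sphere $\mathbb S^{d-1}$ when $d\ge3$. On the interval $[-1,1]$, all the spaces $\mathcal W_L,\mathcal R_L,\mathcal P_L$ with $L\ge1$ coincide.*

The last assertion is the known one-dimensional collapse (see Nakhleh and Nowak, 2026). It shows that the condition $d\ge2$ is sharp.

Theorem 4.1 in fact separates any scale whose $L$-th space lies in $\mathcal P_L$ and contains the $L$-fold compositions of planar shallow maps of finite cost. This covers weight decay with unpenalized biases. It also covers compositional spaces in the sense of Parhi and Nowak (2022), when the input and intermediate dimensions are at least two.

The two regimes also differ at infinite depth. With $N$ blocks and $\alpha=1/N$, the residual NTK converges to the kernel of one hidden layer (Huang et al., 2020; Belfer et al., 2021). Networks with adaptive blocks are not confined to any finite depth.

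**Theorem 5.2.** *Let $d\ge2$. There is a sequence of residual networks with $N\to\infty$ blocks and $\alpha=1/N$, in which $A$, $v$ and all $V_\ell,W_\ell,b_\ell$ have uniformly bounded norms, that converges uniformly on $\Omega$ to a function outside $\bigcup_L\mathcal P_L$.*

## 6 Conclusion

Under weight decay, each hidden layer of a ReLU network enlarges its function space, in every input dimension above one. The independence of depth found for neural tangent kernels is therefore a property of the kernel regime, and does not follow from unlimited width. The gain from depth is already realized by one residual block applied repeatedly in the plane, and neither width nor skip connections can replace it.

These results concern representation. They do not show that gradient descent finds the deep representations, and the distribution in Theorem 4.2 is supported on a sparse multiscale set. It would be useful to know whether the same trade-off holds at constant accuracy under the uniform distribution, and whether it leads to a separation in sample complexity at every depth.

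# Appendix

## A Compositions of shallow maps

**Proof of Lemma 3.1.** Suppose first that the maps are finite sums, written $H_\ell(x)=V_\ell\sigma(W_\ell x+b_\ell)$. By homogeneity of $\sigma$ we may rescale each unit so that $\|c_j\|=\|(w_j,b_j)\|$. Then $\|V_\ell\|^2$ and $\|W_\ell\|^2+\|b_\ell\|^2$ both equal the cost of $H_\ell$.

The composition is the fully connected network with weights $W_1,\,W_2V_1,\,\dots,\,W_LV_{L-1}$, biases $b_\ell$, and output vector $V_L^T$. Its Frobenius product is at most the product of the costs, and its weight decay is bounded in terms of the costs.

For a residual network, pad with zeros so that all maps act on one space $\mathbb R^q$. Use $(H_\ell-\mathrm{id})/\alpha$ as the branches. The identity is a shallow map of cost $2q$.

Finally, a shallow map of cost $K$ is $K$-Lipschitz, and its finite truncations converge to it locally uniformly. Compositions of the truncations therefore converge uniformly on $\Omega$, with bounded weight decay. ∎

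## B The curved grid

**Proof of Lemma 4.4.** The slopes of $\kappa$ are at least $\frac12$, so $\|\Phi(z)-\Phi(z')\|\ge\|z-z'\|/\sqrt2$. Also $|a_i-a_{i'}|\ge\frac34\delta|i-i'|$. Thus distinct points with indices $(i,j)$ and $(i',j')$ are more than $\frac\delta2\max(|i-i'|,|j-j'|)$ apart. This proves the first claim. It also shows that the indices $(i_s,j_s)$ of $p_1,p_2,p_3$ differ by less than $R$ in each coordinate.

For $x,y\in\mathbb R^3$, let $[x,y]$ be the determinant with rows $(1,x_s,y_s)$, $s=1,2,3$. It is bilinear and antisymmetric, and is unchanged when a constant is added to $x$ or $y$. Regard $a=(a_{i_s})_s$, $b=(b_{j_s})_s$, $i$, $j$ and $q=(q_{i_s})_s$ as vectors in $\mathbb R^3$, with operations taken entrywise. The three points have coordinates $u=a+b$ and $v=t+t^2$, where $t=a-b$. The sine in question is
$$\frac{|[u,v]|}{\|p_2-p_1\|\,\|p_3-p_2\|}.$$
Expanding $t+t^2$ around $t_1$ gives
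$$[u,v]=-2(1+2t_1)\,[a,b]+[u,(t-t_1)^2]. \tag{4}$$

*Case 1: the three $i_s$ are equal, or the three $j_s$ are equal.* Then $[a,b]=0$ and $u=\text{const}\pm t$. So $|[u,v]|$ is the Vandermonde product $|t_1-t_2|\,|t_2-t_3|\,|t_1-t_3|$. Moreover $\|p_s-p_{s'}\|\le2|t_s-t_{s'}|$ and $|t_1-t_3|\ge\frac34\delta$. The sine is at least $\frac3{16}\delta>\delta/6$.

*Case 2: otherwise.* We have
$$[a,b]=\delta^2\Big([i,j]+\frac{[q,j]}{4R^2}\Big),\qquad |[q,j]|\le2R^2 .$$
If the integer $[i,j]$ is nonzero, then $|[a,b]|\ge\delta^2/2$.

If it is zero, the three index pairs lie on a line parallel to neither axis. Then $(i_s,j_s)=(i_1,j_1)+\tau_s(k,l)$ for integers $k,l,\tau_s$ with $0<|k|,|l|<R$ and $0<|\tau_s-\tau_{s'}|<R$ for $s\ne s'$. Since $R$ is prime,
$$[q,j]\equiv[i^2,j]=\pm k^2l\,(\tau_1-\tau_2)(\tau_2-\tau_3)(\tau_1-\tau_3)\not\equiv0\pmod R .$$

In both situations $|[a,b]|\ge\delta^2/(4R^2)$. The last term of (4) is $O(R^3\delta^3)=O(\delta^2/R^3)$, and $|t_1|\le0.01$. For large $R$ this gives $|[u,v]|\ge\delta^2/(4R^2)$. The sine is then at least $R^{-4}>\delta$. ∎

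**Proof of Lemma 4.5.** The maps are built from the identity, $\kappa^{-1}$, $\varphi$, $|\varphi|$, $|\psi|$ and $\chi=\kappa^{-1}\circ\psi$. In particular,
$$T\circ S(a,b)=\tfrac12\big(\varphi(a)+\chi(b),\ \varphi(a)-\chi(b)\big).$$

The function $\kappa^{-1}$ is concave, vanishes at $0$, has slopes in $[\frac23,2]$, and has $O(1/\eta)$ knots. Each of $\varphi,\psi,|\varphi|,|\psi|$ has $O(n)$ linear pieces, with slopes at most $1/\omega$ in absolute value.

On each linear piece of $\psi$, the derivative $\chi'$ is monotone, is bounded by $2/\omega$, and has $O(1/\eta)$ jumps. So $\chi'$ has total variation $O(n/\omega)=O(\Lambda)$, and $\chi$ has $O(n/\eta)=O(R^{14})$ knots.

A piecewise linear function is an affine function plus the sum, over its knots $t$, of $\sigma(\cdot-t)$ times the jump of the derivative at $t$. This gives the stated costs. ∎

## C Second differences

### C.1 Control functions

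**Proof of Lemma 4.6.** Let $m'=2m+|w|$. The function $m+|w|=\max(m+w,m-w)$ is convex. Therefore
$$m'\pm w=(m+|w|)+(m\pm w),\qquad m'+|w|=2(m+|w|),\qquad m'-|w|=2m$$
are all convex. Thus $m'$ controls $w$ and $|w|$, and hence also their average $\sigma(w)$.

By induction on $k$, for each pair $(w,m)\in\mathcal K_k$ the function $m$ controls $w$, $w$ is $1$-Lipschitz, and $m$ is $(2^k-1)$-Lipschitz.

For the last claim, write a network of depth at most $k+1$ as $f=w_0+\sum_u c_u\sigma(w_u)$. Here $w_0$ is affine, and the pre-activations $w_u$ are networks of depth at most $k$. We have
$$\operatorname{path}(f)=\operatorname{path}(w_0)+\sum_u|c_u|\operatorname{path}(w_u).$$
Terms of path norm zero are constant. Normalize the others to path norm one and use induction. ∎

For a disc $U$, let $\operatorname{osc}(f,U)$ be the least Lipschitz constant on $U$ of $f$ minus a linear function. This is a seminorm in $f$. Put $\Delta_{z,r}f=r^{-1}\Delta\big(f(z+r\,\cdot)\big)$.

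**Lemma C.1.** *If $m$ controls $w$, then $\operatorname{osc}(w,B(z,r/2))\le20\,\Delta_{z,r}m$. In particular, this holds with $w=m$ for any convex $m$.*

*Proof.* By scaling, take $z=0$ and $r=1$. Let $h$ be convex, and subtract from it a supporting affine function at $0$. Then $h\ge0$ and $h(\pm e_i)\le4\Delta h$. So $0\le h\le4\Delta h$ on the convex hull of these four points, which contains $B(0,0.7)$. By convexity, $h$ is Lipschitz on $B(0,0.5)$ with constant $4\Delta h/0.2=20\Delta h$.

Apply this to $h=m+w$ and $h=m-w$, and take half the difference. ∎

From now on $U=B(0,\frac12)$.

**Lemma C.2.** *If $h$ is convex, then $J_1(h)\le C\operatorname{osc}(h,U)$.*

*Proof.* Subtract a linear function so that $h$ is $\lambda$-Lipschitz on $U$, where $\lambda=\operatorname{osc}(h,U)$. Let $Z=\delta\mathbb Z^2\cap[-0.1,0.1]^2$, and let $z(p)$ be a point of $Z$ nearest to $p$. Then $B(p,2\omega)\subset B(z(p),\delta)$, so Lemma C.1 gives
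$$\Delta(h\circ A_p)\le2\omega\operatorname{osc}\big(h,B(z(p),\delta)\big)\le40\,\omega\,\Delta_{z(p),2\delta}\,h .$$
By the separation in Lemma 4.4, each $z\in Z$ is used $O(1)$ times.

Now $4\Delta_{z,2\delta}h$ is the sum over $i=1,2$ of the nonnegative terms
$$\frac{h(z+2\delta e_i)-h(z)}{2\delta}-\frac{h(z)-h(z-2\delta e_i)}{2\delta}.$$
Along a line of $Z$ in direction $e_i$, these terms split by parity into two telescoping sums, each at most $2\lambda$. There are $O(n)$ such lines. Hence $\sum_p\Delta(h\circ A_p)=O(\omega n\lambda)$. Multiplying by $\Lambda/n^2=1/(\omega n)$ proves the claim. ∎

### C.2 Zero sets of nearly affine functions

Call $p\in P$ a *hit* of $w$ if $w$ has a zero in $B(p,2\omega)$. All of these discs lie in $B(0,0.03)$.

**Lemma C.3.** *Let $m$ control $w$. Suppose that for some unit vector $e$ and some $0\le\theta\le\frac1{10}$, both $m$ and $w-\langle e,\cdot\rangle$ are $\theta$-Lipschitz on $U$. Then $w$ has $O(n\theta+n/R)$ hits.*

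*Proof.* We may assume there is a hit.

*The zero set is a graph.* Choose orthonormal coordinates $(x,y)$ centered at a zero of $w$ in $B(0,0.03)$, with the $y$-axis along $e$. The square $Q=\{|x|,|y|\le\frac15\}$ lies in $U$ and contains all the discs $B(p,2\omega)$.

Write $w=y-r(x,y)$. Then $r(0,0)=0$, the function $r$ is $\theta$-Lipschitz on $Q$, and $m$ controls $r$. For each $|x|\le\frac15$, the map $y\mapsto r(x,y)$ is a contraction of $[-\frac15,\frac15]$ into itself. So the zero set of $w$ in $Q$ is a graph $\Gamma(x)=(x,Y(x))$, where $Y=r\circ\Gamma$. From $|Y(x)-Y(x')|\le\theta(|x-x'|+|Y(x)-Y(x')|)$ we see that $Y$ is $\frac19$-Lipschitz. The function $\bar m=m\circ\Gamma$ is therefore $2\theta$-Lipschitz.

*The graph turns little.* For $x=\lambda x'+(1-\lambda)x''$ with $0\le\lambda\le1$, write $\operatorname{gap}(g)=\lambda g(x')+(1-\lambda)g(x'')-g(x)$. The point $z=\lambda\Gamma(x')+(1-\lambda)\Gamma(x'')$ lies at distance $|\operatorname{gap}(Y)|$ from $\Gamma(x)$. Since $m$ controls $r$,
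$$\big|\lambda Y(x')+(1-\lambda)Y(x'')-r(z)\big|\le\lambda\bar m(x')+(1-\lambda)\bar m(x'')-m(z).$$
Replacing $z$ by $\Gamma(x)$ changes each side by at most $\theta|\operatorname{gap}(Y)|$. Hence
$$(1-2\theta)\,|\operatorname{gap}(Y)|\le\operatorname{gap}(\bar m).$$
So $2\bar m\pm Y$ are convex, and so is $\bar m$.

For $x_1<x_2<x_3$, define the *turn* of a function as its chord slope on $[x_2,x_3]$ minus its chord slope on $[x_1,x_2]$. The absolute turn of $Y$ is at most twice the turn of $\bar m$. The chord slopes of $\bar m$ increase from left to right and lie in $[-2\theta,2\theta]$. Thus, over any family of triples that span disjoint intervals,
$$\sum|\text{turn of }Y|\le8\theta. \tag{5}$$

*Counting.* For each hit $p$ choose a zero of $w$ in $B(p,2\omega)$. These are distinct points of the graph. Order them by $x$ and divide them into consecutive triples, leaving at most two over. At most $O(1/(R\delta))=O(n/R)$ triples span an interval longer than $R\delta/4$.

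For any other triple, the three hits have mutual distances at most $R\delta/2$, so Lemma 4.4 applies. Passing from the hits to the chosen zeros rotates each chord by $O(\omega/\delta)=O(\delta^2)$. For large $R$, the sine of the angle between the two chords is therefore at least $\delta/10$. The difference of the two slopes is, in absolute value, at least this sine. By (5) there are at most $80\theta/\delta=O(n\theta)$ such triples. ∎

### C.3 Proof of Lemma 4.7

Put $D=\Delta m$. Subtracting a linear function from $m$ changes neither side of the inequality. By Lemma C.1 we may therefore assume that $m$ and $w-\langle g,\cdot\rangle$ are $20D$-Lipschitz on $U$, for some vector $g$. Let $G=\|g\|$.

*Case 1: $G\le200D$.* The convex function $m'=2m+|w|$ is $260D$-Lipschitz on $U$. Lemma C.2 gives $J_1(m')=O(D)$.

*Case 2: $G>200D$.* Let $N$ be the number of hits of $w$.

If $p$ is not a hit, then $w$ has constant sign on $B(p,2\omega)$. Hence $\Delta(|w|\circ A_p)=\pm\Delta(w\circ A_p)\le\Delta(m\circ A_p)$. If $p$ is a hit, then $\Delta(|w|\circ A_p)\le3\omega G$, because $w$ is $1.1G$-Lipschitz on $U$. Using Lemma C.2,
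$$J_1(m')\le3J_1(m)+\frac{\Lambda}{n^2}\,3\omega GN=O\Big(D+\frac{GN}n\Big). \tag{6}$$

If $N=0$ we are done. Otherwise apply Lemma C.3 to $w/G$ and $m/G$, with $e=g/G$ and $\theta=20D/G$. It gives
$$\frac{GN}n=O\Big(D+\frac GR\Big). \tag{7}$$

It remains to bound $G$. Let $z\in B(0,0.03)$ be a zero of $w$. For small $s>0$,
$$|w(z+se)|+|w(z-se)|-2|w(z)|\ge1.8\,Gs .$$
This second difference is unaffected by subtracting a linear function from $|w|$, so $\operatorname{osc}(|w|,U)\ge0.9G$. Since $m'$ controls $|w|$, Lemma C.1 gives $0.9G\le20\Delta m'$. Combining this with (6) and (7) completes the proof. ∎

## D Remaining proofs for Section 4

### D.1 Proof of Theorem 4.2, part 3

Let $j=L+1-k$. We replace the first $j+1$ maps by a single shallow map.

First we smooth them without changing their values along the orbits of the support of $\mu$.

- Replace $\varphi$ by $\sum_i\zeta((\cdot-a_i)/\omega)$, where $\zeta$ is a fixed smooth function supported in $[-2,2]$ with $\zeta(s)=s$ on $[-1,1]$. Treat $\psi$ in the same way.
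- Convolve $\kappa^{-1}$ with an even mollifier of radius $\omega$. The orbits evaluate $\kappa^{-1}$ only at distance at least $\frac12(\eta/2-2\omega)>\omega$ from its knots.
- In $H_{L+1}$, replace the absolute values by squares. Along the orbits their arguments lie in $\{0,\pm1\}$.

The smoothed maps have derivatives of orders one to four bounded by $R^{O(1)}$. By the chain rule, the composition of the first $j+1$ of them has $C^4$ norm $R^{O(j)}$ on $[-2,2]^2$. Multiply it by a fixed smooth cutoff that equals one on $\Omega$ and is supported in $[-2,2]^2$, and call the result $Z$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\int_{\mathbb R^2}(1+\|\xi\|)^2\,\|\hat Z(\xi)\|\,d\xi\le C\|Z\|_{H^4}\le R^{O(j)} .$$

On $\Omega$, a sine or cosine wave of frequency $\xi$ is a uniform limit of its piecewise linear interpolants. These are finite shallow maps of cost $O((1+\|\xi\|)^2)$. By Fourier inversion, as in Barron (1993), $Z$ is a uniform limit on $\Omega$ of finite shallow maps of cost $R^{O(j)}$.

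Compose a sufficiently accurate approximant with the remaining $k-1$ maps, each of cost $O(\Lambda)$, and apply Lemma 3.1. ∎

### D.2 Proof of Corollary 4.3

Let $CK_i\ge1$ bound the cost of $H_i$, and put $\Pi_i=\prod_{l\le i}CK_l$, with $\Pi_0=1$. The maps $x\mapsto H_i(\Pi_{i-1}x)/\Pi_i$ have cost at most one, and their composition is $F/\Pi_{L+1}$. The construction in Appendix A turns this into a fully connected network whose weight matrices, biases and output vector have norm at most one.

By Theorem 4.2, a network of depth at most $\gamma L$ that computes this function has path norm at least $(R^{1-\gamma}/C')^L$, for an absolute constant $C'$. Choose $R$ with $R^{1-\gamma}\ge2C'$. ∎

### D.3 Proof of Theorem 4.1

We place scaled copies of the maps $H_i$, for all $L$ and for growing $R$, on disjoint intervals. A base map sends each copy to the next.

*The base map.* The intervals $I_t=[\frac34 2^{-t},\frac54 2^{-t}]$, $t\ge1$, are disjoint. The bounded function
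$$\rho(a)=\sum_{t\ge1}6\cdot2^{-t}\Big(\sigma\big(a-\tfrac58 2^{-t}\big)-\sigma\big(a-\tfrac34 2^{-t}\big)\Big)$$
has finite cost and equals $2^{-2t}$ on $I_t$. Put $\Theta_0(a,b)=(\rho(a),\rho(b))$.

*The copies.* Assign to each odd $t\ge1$ an integer $L=L(t)\ge1$, so that every value occurs infinitely often. For this $t$ set
$$t_i=2^{i-1}t\quad(1\le i\le L+2),\qquad \varepsilon=2^{-t_{L+2}} .$$
Choose a prime $R\ge t\,\varepsilon^{-(L+1)}$ that is large enough for Theorem 4.2.

Take the maps $H_i(a,b)=g_i(a)+h_i(b)$ of Lemma 4.5 for this $R$ and $L$. Give $H_{L+1}$ a second coordinate equal to zero. Let $\bar g_i,\bar h_i$ agree with $g_i,h_i$ on $[-1,1]$, vanish outside $[-2,2]$, and interpolate linearly in between. Their derivatives have total variation $O(K_i)$. Define
$$s_1=2^{-t}/8,\qquad s_{i+1}=\varepsilon s_i/K_i,\qquad U_i(x)=(2^{-t_i},2^{-t_i})+s_ix .$$
Then $s_i\le2^{-t_i}/8$ for all $i\le L+2$. For $1\le i\le L+1$ let
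$$\Theta_{t,i}(a,b)=s_{i+1}\,\bar g_i\Big(\frac{a-2^{-t_i}}{s_i}\Big)+s_{i+1}\,\bar h_i\Big(\frac{b-2^{-t_i}}{s_i}\Big).$$
The first summand vanishes unless $a\in I_{t_i}$, and the second vanishes unless $b\in I_{t_i}$. The cost of $\Theta_{t,i}$ is $O(K_is_{i+1}/s_i)=O(\varepsilon)$, and its supremum is also $O(\varepsilon)$. Since $(L+1)\varepsilon\le2^{-t}$, the map
$$\Theta=\Theta_0+\sum_{t\text{ odd}}\ \sum_{i=1}^{L(t)+1}\Theta_{t,i}$$
is a bounded shallow map of finite cost.

*The iterates.* Different pairs $(t,i)$ give different integers $t_i$, because $t$ is odd. So on $U_i(\Omega)\subset I_{t_i}\times I_{t_i}$ only $\Theta_0$ and $\Theta_{t,i}$ contribute, and
$$\Theta\circ U_i=U_{i+1}\circ H_i\quad\text{on }\Omega .$$
The orbit of a point of $\operatorname{supp}\mu$ under $H_1,\dots,H_L$ stays in $\Omega$. Let $f$ be the first coordinate of $\Theta^{L+1}$. Then $f\circ U_1=2^{-t_{L+2}}+s_{L+2}F$ on $\operatorname{supp}\mu$. By (2),
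$$J_L(f\circ U_1)=\Lambda^Ls_{L+2}=s_1\varepsilon^{L+1}.$$

Fix $L$, and suppose that $f$ is a uniform limit on $\Omega$ of networks of depth at most $L$ and path norm at most $M$. Take any odd $t$ with $L(t)=L$. Composing these networks with $U_1$ multiplies their path norms by $s_1$, and $U_1(\Omega)\subset\Omega$. The functional $J_L$ involves only finitely many points of $\Omega$, so (3) passes to the limit:
$$s_1\varepsilon^{L+1}\le(4C_1)^LR^{-1}s_1M .$$
By the choice of $R$, this gives $M\ge t/(4C_1)^L$. Since $t$ can be arbitrarily large, we have a contradiction. ∎

## E Proofs for Section 5

Let $f_L(x)$ denote the first coordinate of $\Theta^L(x_1,x_2)$.

**Proof of Theorem 5.1.** By Lemma 3.1, $f_{L+1}\in\mathcal W_{L+1}\cap\mathcal R_{L+1}$. Fixing some input coordinates does not increase the path norm. Hence Theorem 4.1 gives $f_{L+1}\notin\mathcal P_L$ in every dimension $d\ge2$.

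For the sphere, write $\Theta(y)=\sum_jc_j\sigma(w_j^Ty+b_j)$ and define
$$\hat\Theta(y,x_3)=\Big(\sum_jc_j\,\sigma(w_j^Ty+b_jx_3),\ \ \sigma(x_3)-\sigma(-x_3)\Big).$$
This is a bias-free shallow map of finite cost. By the proof of Lemma 3.1, the first coordinate of $\hat\Theta^{L+1}$ is a uniform limit on the sphere of bias-free networks of either type, with depth $L+1$ and bounded weight decay. It equals $f_{L+1}$ when $x_3=1$.

Bias-free networks are positively homogeneous. So a uniform approximation of this function on the sphere gives a uniform approximation of $f_{L+1}$ on the square $\{(y,1,0,\dots,0):y\in[-1,1]^2\}$. By Theorem 4.1, this is impossible at depth $L$ with bounded path norm.

For $d=1$, Lemma 4.6 shows that a network of depth at most $L$ and path norm at most $M$ has a derivative bounded by $M$, with total variation at most $2^{L+1}M$. On $[-1,1]$ it is therefore a shallow map of cost $O(2^LM+\|f\|_\infty)$. Hence $\mathcal P_L\subseteq\mathcal W_1\cap\mathcal R_1$. ∎

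**Proof of Theorem 5.2.** Put $\lambda_L=2^{-L(L+1)/2}$. For $c$ in the compact metrizable space $X=\prod_{L\ge1}[0,2^{-L}]$, let
$$f^c=\sum_{L\ge1}c_L\lambda_Lf_L .$$
Since $\Theta$ is bounded, the map $c\mapsto f^c$ is continuous from $X$ to $C(\Omega)$.

*Every $f^c$ is a limit of the required kind.* Use a stream with planar components $y_0,y_1,\dots,y_{\lfloor\log_2N\rfloor}$. Initially $y_0=(x_1,x_2)$ and the other components are zero. For $L=1,\dots,\lfloor\log_2N\rfloor$ in turn, apply $N_L=\lfloor2^{-L}N\rfloor$ blocks that write only to $y_L$, each with branch
$$\frac N{N_L}\,\lambda_L\,\Theta\big(y_{L-1}/\lambda_{L-1}\big).$$
Set the remaining blocks to zero. With $\alpha=1/N$, this produces $y_L=\lambda_L\Theta^L(x_1,x_2)$.

We have $N/N_L\le2^{L+1}$ and $\lambda_L/\lambda_{L-1}=2^{-L}$. So each branch has cost at most twice that of $\Theta$, and its parameters have bounded norms after the rescaling in Appendix A. The output vector takes $c_L$ times the first coordinate of $y_L$, and has norm at most one. For each $N$, truncate $\Theta$ to finitely many units so that the output changes by at most $1/N$ on $\Omega$. The resulting networks converge uniformly to $f^c$.

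*Some $f^c$ lies in no $\mathcal P_k$.* For integers $k,M\ge1$, let $X_{k,M}$ be the set of $c$ for which $f^c$ is a uniform limit of networks of depth at most $k$ and path norm at most $M$. This set is closed.

If it had an interior point, it would contain two points that differ only in the coordinate $c_{k+1}$. Subtracting the two functions would put $f_{k+1}$ in the linear space $\mathcal P_k$, contrary to Theorem 4.1. By Baire's theorem, the countably many sets $X_{k,M}$ do not cover $X$. ∎
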